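# The Price of Preserving the Average: How Far Global Update Tracking Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Update Tracking (GUT), like decentralized SGD, exact diffusion and gradient tracking, moves the network average by exactly one SGD step per iteration. We determine what this property costs on smooth nonconvex problems of unrestricted dimension, with a constant step size and with one stochastic gradient and one neighbor exchange per iteration. On any bounded-degree graph with $n$ agents, every average-preserving algorithm needs $\Omega(n^3)$ iterations to reach linear speedup, even if it is nonlinear and has unlimited memory and message size. On vertex-transitive graphs we find the optimal transient time of this class up to constants.

We then locate GUT within the class, assuming lazy symmetric mixing and bounded heterogeneity. On a ring, its transient time is $\Theta(n^{11})$ with tracking factor $\mu=0$, $\Theta(n^5)$ with $\mu=1$, and $\Theta(n^{23/5})$ with the best $\mu$. Partial tracking thus beats both extremes polynomially. Over large networks with spectral gap $\rho$, the worst-case transient time of tuned GUT is $\Theta(n^3\rho^{-4/3})$.

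## 1 Introduction

Decentralized stochastic methods eventually reach the rate $1/\sqrt{nT}$ of parallel SGD. They differ in their *transient time*, the number of iterations needed to get there. For nonconvex losses and spectral gap $\rho$, decentralized SGD (DSGD) has transient time $O(n^3\rho^{-4})$ [2, 3]. Exact diffusion ($D^2$) [4] lowers this to $O(n^3\rho^{-2})$, and gradient tracking attains $O(n^3\rho^{-2}+n\rho^{-8/3})$ [5]. Recent work refines the analysis of DSGD [6, 7] and of gradient tracking [8], one algorithm at a time.

Aketi, Hashemi and Roy [1] introduced GUT, which adds a tracking correction scaled by a factor $\mu$ and sends no more than DSGD does. Their Lemma 1 shows that the correction leaves the network average unchanged. From it they derive
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2=O\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\frac{\eta^2L^2(\sigma^2+\zeta^2)}{\rho^2}\Big)\tag{1}$$
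for $\eta\le\rho/(7L)$ and $\mu/(1-\mu)\le\rho/42$. This bound shows no advantage over DSGD, and it does not cover the value $\mu=0.9$ used in their experiments.

All these methods preserve the average, and all the transient times above contain $n^3$. The known ways below $n^3$ give up that property. Gradient accumulation attains the nearly optimal $\tilde O(n/\rho)$ [9, 10], and momentum tracking attains $O(n^{5/3}/\rho)$ [11]. The lower bounds of [9, 10] apply to these faster methods too, so they cannot show that $n^3$ is necessary. We therefore ask: *how far can (1) be improved by tuning GUT, and how far by any algorithm that satisfies its Lemma 1?*

Several of our tools have precedents. A jump in curvature turns dispersion into bias in lower bounds for local SGD [12, 13]. Noise along fresh orthogonal directions appears in [14]. Noise-driven disagreement is studied through the whole spectrum in [15, 16], and transfer functions of decentralized methods in [17]. Our optimal scheme relays gradients, as RelaySGD does [18]. The main new step is a conservation argument that bounds the dispersion of an arbitrary, possibly nonlinear, algorithm from below. We know of no earlier lower bound for this class, or for GUT with $\mu>0$.

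### 1.1 Contributions

- We prove a lower bound for all constant-step average-preserving algorithms on every graph. It gives transient time $\Omega(n^3)$ when degrees are bounded.
- We construct an algorithm in the class that attains the resulting transient time on every vertex-transitive graph.
- For lazy symmetric mixing, we analyze GUT for every $\mu\in[0,1]$. On transitive networks we match the bound from below, apart from a start-up term and a cap at $L\Delta$.
- Under bounded heterogeneity, tuned GUT has transient time $O(n^3\rho^{-4/3})$. This improves on $O(n^3\rho^{-2})$, the best bound we know for an average-preserving method. The exponent $4/3$ is tight for GUT.

## 2 Background

The $n\ge2$ agents of a connected undirected graph minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$, starting from $0$. Matrices have one row per agent, a bar denotes the average over agents, and $J=\frac1n\mathbf 1\mathbf 1^\top$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

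**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Noise and heterogeneity).** Samples are independent across agents and iterations. Stochastic gradients are unbiased with variance at most $\sigma^2$. For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

Eliminating the tracking variable from Algorithm 1 of [1] gives the bias-correction form stated in that paper:
$$X^{t+1}=WX^t+\mu(2W-I)(X^t-X^{t-1})-\eta(G^t-\mu G^{t-1}).\tag{2}$$
Here $X^0=X^{-1}=G^{-1}=0$, and $G^t$ holds the stochastic gradients at the query points $Z^t=WX^t$. For $\mu=0$, the points $Z^t$ follow DSGD. Our results on GUT use one more assumption.

**Assumption 3 (Lazy mixing).** $W$ is symmetric, doubly stochastic and supported on the graph, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge\frac12$.

Any symmetric mixing matrix $W_0$ becomes lazy when replaced by $(3I+W_0)/4$. We write $\gamma_j=1-\lambda_j$ and $\rho=\gamma_2$. We call $W$ *transitive* if the permutations preserving it act transitively on the agents. Every polynomial in such a matrix has constant diagonal. The ring, torus and Dyck networks of [1] are transitive.

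## 3 Average-Preserving Algorithms

In iteration $t$, agent $i$ draws a stochastic gradient $g_i^t$ at a point $z_i^t$, exchanges messages once with its neighbors, and chooses $z_i^{t+1}$. Messages, memory and local computation are unrestricted, and the agents may know the graph. Thus $z_i^t$ depends on the sample of agent $j$ at time $s$ only if $s<t$ and $\operatorname{dist}(i,j)\le t-s$.

**Definition.** An algorithm is *average-preserving* with step size $\eta>0$ if $z_i^0=0$ for all $i$, and always
$$\bar z^{t+1}=\bar z^t-\eta\bar g^t.\tag{3}$$

GUT satisfies (3) with $\bar z^t=\bar x^t$. So do DSGD, EXTRA, exact diffusion and gradient tracking.

We use the error criterion of [1],
$$\mathcal E_T=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar z^t)\|^2,$$
where the supremum is over all instances, in all finite dimensions, that satisfy Assumptions 1 and 2.

For transient times we set $L=\Delta=\sigma=\zeta=1$ and fix any sufficiently large absolute constant $A$. Then $T_{\rm tr}$ is the least $T_0\ge n$ such that, for every $T\ge T_0$, some step size gives $\mathcal E_T\le A/\sqrt{nT}$. We write $T^\star_{\rm tr}$ when the average-preserving algorithm may also be chosen freely. Constants in statements about transient times may depend on $A$.

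## 4 Lower Bounds and Convergence Guarantees

Let $V(k)$ be the largest number of agents in a ball of radius $k$, and let $D$ be the diameter. Put
$$h=\min\{L,1/\eta\},\qquad K=\lceil1/(\eta h)\rceil,\qquad \tau=\sum_{k\ge1}\Big(\frac n{V(k)}-1\Big).$$
All proofs are in Appendix A.

**Theorem 1 (Barrier).** *On every connected graph, every average-preserving algorithm satisfies, for $T\ge8$,*
$$\mathcal E_T\gtrsim\min\Big\{L\Delta,\ \frac\Delta{\eta T}+\eta^2h^2\sigma^2\sum_{k=1}^K\frac1{V(k)}\Big\}.$$

Equation (3) forces each noise sample into the query points at once, and after $k$ iterations at most $V(k)$ agents can share it. A suitable loss converts the resulting dispersion into bias. The hard instances have identical local losses, so correcting heterogeneity cannot help.

**Theorem 2 (Attainability).** *On every vertex-transitive graph there is an average-preserving algorithm such that, for $\eta\le1/(16LD)$,*
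$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\Big(\frac{\sigma^2\tau}n+\frac{\zeta^2D^3}T\Big).$$

**Corollary 1.** *On every connected graph, $T^\star_{\rm tr}=\Omega(n^3/V(1)^2)$. On every vertex-transitive graph, $T^\star_{\rm tr}=\Theta(n(1+\tau)^2)$.*

We now turn to GUT. For $\mu\in[0,1]$, set $\theta=1-\mu$ and
$$\Lambda(\gamma)=\frac1{\theta+\gamma}+\frac\theta\gamma,\qquad\Lambda(0)=\infty,\qquad M=\Lambda(\rho),\qquad\Gamma=\frac1n\sum_{j=2}^n\Lambda(\gamma_j).$$

**Theorem 3 (Convergence of GUT).** *There is an absolute $c>0$ such that, under Assumption 3, for $\mu\in[0,1]$, $\eta\le c/(LM)$ and $T\ge1/\rho$,*
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\Big(\sigma^2\Gamma+\frac{\zeta^2\theta^2}{\rho^2}+\frac{\zeta^2}{\rho(\theta+\rho)T}\Big).$$

**Theorem 4 (Limits of GUT).** *Let $W$ be transitive and satisfy Assumption 3. For all $\mu\in[0,1]$, $\eta>0$ and $T\ge\max\{8,1/\rho\}$,*
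$$\mathcal E_T\gtrsim\min\Big\{L\Delta,\ \frac\Delta{\eta T}+\frac{\eta^2h^2\sigma^2}n\sum_{j=1}^n\min\{K,\Lambda(\gamma_j)\}+\zeta^2\min\Big\{1,\frac{\eta h\theta}\rho\Big\}^2\Big\}.$$

If $\eta LM\le1$, then $h=L$ and $K\ge M$. Up to the cap $L\Delta$, Theorem 4 then reproduces every term of Theorem 3 except the last, which is a start-up cost.

In the range of $\mu$ allowed by (1) we have $\theta\asymp1$, so the factor $\zeta^2/\rho^2$ cannot be improved there. Tracking helps when $\mu$ is near $1$. It scales the heterogeneity bias by $\theta$, while $\theta$ also damps the oscillations that noise excites.

**Corollary 2.** *Under Assumption 3, GUT has*
$$T_{\rm tr}=O(n^3\Phi^2),\qquad\text{where }\ \Phi=\Gamma+\theta^2/\rho^2.$$
*Consider a sequence of transitive networks with $n\to\infty$ in which $\gamma_j=O(\rho)$ for each fixed $j$. Along it, $T_{\rm tr}=\Theta(n^3\Phi^2)$, uniformly in $\mu\in[0,1]$.*

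## 5 Transient Times on Standard Topologies

Table 1 evaluates both corollaries, using the lazy version of uniform weights in the first three rows.

**Table 1.** Transient times as $n\to\infty$. Every entry is tight up to constants.

| Network | GUT, $\mu=0$ | GUT, $\mu=1$ | GUT, best $\mu$ | Best average-preserving algorithm |
|---|---|---|---|---|
| Ring | $n^{11}$ | $n^5$ | $n^{23/5}$ | $n^3\log^2n$ |
| Square torus | $n^7$ | $n^3\log^2n$ | $n^3\log^2n$ | $n^3$ |
| Bounded-degree transitive expander | $n^3$ | $n^3$ | $n^3$ | $n^3$ |
| Worst $W$ with gap $\rho$ | $n^3\rho^{-4}$ | $n^3\rho^{-2}$ | $n^3\rho^{-4/3}$ | — |

**Ring.** Here $\gamma_j\asymp j^2/n^2$ for $j\ge2$, so $\Gamma\asymp\min\{n,\theta^{-1/2}\}+\theta n$ and
$$\Phi\asymp\min\{n,\theta^{-1/2}\}+\theta^2n^4.$$
The minimum has order $n^{4/5}$ and is attained at $1-\mu\asymp n^{-8/5}$. Also $V(k)=\min\{2k+1,n\}$, so $\tau\asymp n\log n$.

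**Torus and expanders.** On the torus, $\gamma_j\asymp j/n$ for $j\ge2$. This gives $\Phi\asymp\log\big(1+\frac1{\theta+1/n}\big)+\theta^2n^2$, whose minimum has order $\log n$. On expanders, $\Phi\asymp1$. In both cases $V(k)\gtrsim k^2$ for $k\le D$, so $\tau\asymp n$. Gradient accumulation [10] needs only $\tilde O(n^2)$ and $\tilde O(n)$ iterations, respectively. Preserving the average therefore has a polynomial cost on these graphs.

**Worst network.** Since $\Gamma\le M$, we always have $\Phi\lesssim\frac1{\theta+\rho}+\frac{\theta^2}{\rho^2}$. The matrix $W=(1-\rho)I+\rho J$ attains this order. The minimum has order $\rho^{-2/3}$ and is attained at $1-\mu\asymp\rho^{2/3}$.

## 6 Discussion and Limitations

Some laziness is necessary when $\mu$ is large. On linear losses, an eigenvalue $\lambda$ of $W$ gives (2) the characteristic polynomial $w^2-(\lambda+\mu(2\lambda-1))w+\mu(2\lambda-1)$. This has a root below $-1$ when $\lambda<(2\mu-1)/(4\mu+1)$. On an even ring with weights $1/3$, the printed recursion is therefore unstable for $\mu>1/5$. We make no claim about the implementation behind the experiments of [1].

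Our lower bounds use high-dimensional instances and a constant step size. They do not cover methods whose average carries momentum, such as QG-GUTm [1] or the method of [11]. The algorithm of Theorem 2 uses long messages. The improvement of GUT over exact diffusion needs bounded heterogeneity, which exact diffusion does not require.

## 7 Conclusion

With lazy mixing and $\mu$ chosen near $1$, the guarantee for GUT improves polynomially, and on rings the best $\mu$ lies strictly between the extremes. On bounded-degree graphs, however, no constant-step algorithm that satisfies the conservation law (3) can bring the transient time below order $n^3$.

## A Proofs

### A.1 Proof of Theorem 1

Our instances do not depend on the algorithm's internal randomness, so we fix that randomness. All random variables in the lower bounds then take finitely many values. Note that $\eta h\le1\le\eta hK\le2$.

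**Lemma 1.** *Every average-preserving algorithm has $\mathcal E_T\ge\frac12\min\{L\Delta,\Delta/(\eta T)\}$.*

*Proof.* Let $b^2$ be the right-hand side, with $b>0$. Take $d=1$, no noise, and $f_i=f$, where $f'(x)$ is $L(x-\Delta/b)$ clipped to $[-b,b]$. Then $f(0)-\inf f\le\Delta$.

By (3), $\bar z^t\le\eta bT\le\Delta/(2b)$ for $t<T$. Hence $\Delta/b-\bar z^t\ge\Delta/(2b)\ge b/L$, so $|f'(\bar z^t)|=b$. ∎

If $8\le T<8K$, then $h=L$ and $\eta LT<16$. Lemma 1 gives $\mathcal E_T\ge L\Delta/32$, which proves Theorems 1 and 4 in this case. For the remaining lower bounds, assume $T\ge8K$ and put $N=\lfloor T/2\rfloor$.

Number the coordinates from $0$ and define
$$\varphi(x)=\frac h4\|x\|^2+\frac h{12}\,x_0\|x\|.$$
At $x\ne0$, with $v=x/\|x\|$, the Hessian of $x_0\|x\|$ is $e_0v^\top+ve_0^\top+v_0(I-vv^\top)$, whose norm is at most $3$. The gradient of $\varphi$ is continuous and vanishes at $0$. So $\varphi$ is $h$-smooth and $h/4$-strongly convex, with minimizer $0$, and
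$$\tfrac h4\|x\|\le\|\nabla\varphi(x)\|\le h\|x\|,\qquad\partial_0\varphi(x)\ge\tfrac h2x_0+\tfrac h{12}\|x\|.\tag{4}$$

The next lemma converts dispersion into bias.

**Lemma 2.** *Consider an admissible instance with $f_i=\varphi+\langle a_i,\cdot\rangle$ and $\sum_ia_i=0$. Let $\ell_t=\frac1n\sum_i\mathbb E\|z_i^t\|$. Then*
$$\sqrt{\mathcal E_T}\ge\frac h{72T}\sum_{s=0}^N\ell_s.$$

*Proof.* Let $\nu_t$ be minus the zeroth coordinate of $\mathbb E\bar z^t$. By (3) and (4), $\nu_0=0$ and
$$\nu_{t+1}\ge(1-\eta h/2)\nu_t+\frac{\eta h}{12}\ell_t.$$
Unrolling and summing gives
$$\sum_{t<T}\nu_t\ge\frac16\sum_{s<T}\Big(1-(1-\eta h/2)^{T-1-s}\Big)\ell_s\ge\frac1{18}\sum_{s\le N}\ell_s.$$
The last step uses $T-1-s\ge K$ for $s\le N$, and $(1-\eta h/2)^K\le e^{-1/2}<2/3$. By (4), $\mathbb E\|\nabla f(\bar z^t)\|\ge h\nu_t/4$. Jensen's inequality completes the proof. ∎

**The noisy instance.** Take $f_i=\varphi$ in dimension $(nT)^2+1$, with stochastic gradients
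$$g_i^t=\nabla\varphi(z_i^t)+\xi_i^t,\qquad\xi_i^t=\sigma\varepsilon_i^te_{I_i^t}.$$
The signs $\varepsilon_i^t$ and indices $I_i^t\in\{1,\dots,(nT)^2\}$ are independent and uniform. With probability at least $1/2$, the $nT$ indices with $t<T$ are distinct.

Condition on any such choice of indices, and write $\mathbb E'$ and $\ell'_t$ for the conditional quantities. The signs remain independent, and the noise vectors are now orthogonal.

**Lemma 3.** *Suppose that, for some $\omega>0$ and every choice of distinct indices,*
$$\eta\sigma\sqrt\omega\le\ell'_t+4\eta h\sum_{l=1}^K\ell'_{t-l}\qquad(K\le t\le N).\tag{5}$$
*Then $\mathcal E_T\gtrsim\eta^2h^2\sigma^2\omega$.*

*Proof.* There are at least $T/4$ values of $t$ in (5). Summing over them and using $\eta hK\le2$ gives $T\eta\sigma\sqrt\omega/4\le9\sum_{s\le N}\ell'_s$. Average over the indices, which loses at most a factor $2$, and apply Lemma 2. ∎

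We now establish (5) with $\omega=\sum_{k\le K}1/V(k)$. Fix $t\in[K,N]$. By (3),
$$\sum_iz_i^t+\eta\sum_{r<t}\sum_i\nabla\varphi(z_i^r)=-\eta\sum_{r<t}\sum_i\xi_i^r.$$
For an agent $j$ and $1\le k\le K$, take the inner product with $\xi_j^{t-k}$ and apply $\mathbb E'$. The right-hand side becomes $-\eta\sigma^2$.

For $r\le t$, the point $z_i^r$ is independent of $\varepsilon_j^{t-k}$ whenever $r\le t-k$ or $\operatorname{dist}(i,j)>k$. The corresponding terms on the left vanish, so
$$\sum_{i:\operatorname{dist}(i,j)\le k}\mathbb E'\langle U_i,\xi_j^{t-k}\rangle=-\eta\sigma^2,\qquad U_i:=z_i^t+\eta\sum_{l=1}^K\nabla\varphi(z_i^{t-l}).$$
Divide by $V(k)$ and sum over $j$ and $k$:
$$\frac1n\sum_i\mathbb E'\langle U_i,\phi_i\rangle=-\eta\sigma^2\omega,\qquad\phi_i:=\sum_{k=1}^K\frac1{V(k)}\sum_{j:\operatorname{dist}(i,j)\le k}\xi_j^{t-k}.$$
By orthogonality, $\|\phi_i\|^2\le\sigma^2\omega$ for every choice of signs. Cauchy–Schwarz and (4) now give (5). Lemmas 1 and 3 together prove Theorem 1. ∎

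### A.2 A Convergence Lemma for Linear Schemes

The *gain* of a summable matrix sequence $(Q_k)$ is $\sup_{|w|=1}\|\sum_kQ_kw^{-k}\|$. It is at most $\sum_k\|Q_k\|$. By Parseval's identity, it bounds the $\ell_2$ operator norm of causal convolution on every finite horizon.

**Lemma 4.** *Let $Z^t=-\eta\sum_{k=1}^t(J+Q_k)G^{t-k}$, where $JQ_k=Q_kJ=0$. Put $R_k=\sum_{l>k}Q_l$ for $k\ge0$. Suppose that:*

- *$(Q_k)$ has gain at most $M_0$ and $(R_k)$ has gain at most $M_0^2$, with $M_0\ge1$;*
- *$\sum_k\|Q_k\|_F^2\le n\Gamma_0$;*
- *$\sum_k\|R_kv\|^2\le S\|v\|^2$ for all $v$.*

*If $\eta LM_0\le1/8$, then*
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\big(\sigma^2\Gamma_0+\zeta^2\|R_0\|^2+\zeta^2S/T\big).$$

*Proof.* The scheme satisfies (3). Write $\|u\|_T^2=\frac1T\sum_{t<T}\mathbb E\|u^t\|^2$ for vector sequences, and $\|U\|_T^2=\frac1{nT}\sum_{t<T}\mathbb E\|U^t\|_F^2$ for matrix sequences. Let $E^t=(I-J)Z^t$ and $\bar d^t=\frac1n\sum_i\nabla f_i(z_i^t)$.

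By smoothness,
$$\mathbb Ef(\bar z^{t+1})\le\mathbb Ef(\bar z^t)-\eta\,\mathbb E\langle\nabla f(\bar z^t),\bar d^t\rangle+\tfrac{L\eta^2}2\big(\mathbb E\|\bar d^t\|^2+\sigma^2/n\big).$$
Expand the inner product by polarization, use $\|\nabla f(\bar z^t)-\bar d^t\|^2\le L^2\|E^t\|_F^2/n$, and sum over $t$:
$$\|\nabla f(\bar z)\|_T^2+(1-\eta L)\|\bar d\|_T^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+L^2\|E\|_T^2.\tag{6}$$

To bound $E$, introduce a slowly moving reference point:
$$\hat z^0=0,\qquad\hat z^{t+1}=\hat z^t+u^t/M_0,\qquad u^t=\bar z^t-\hat z^t.$$
Then $u^{t+1}=(1-1/M_0)u^t-\eta\bar g^t$. Splitting $\bar g^t$ into $\bar d^t$ and martingale noise gives
$$L\|u\|_T\le\eta LM_0\|\bar d\|_T+\eta L\sigma\sqrt{M_0/n}\le\tfrac18\|\bar d\|_T+\sqrt{\eta L\sigma^2/n}.\tag{7}$$

Let $B^t$ have rows $\nabla f_i(\hat z^t)-\nabla f(\hat z^t)$, and let $C^t$ have rows $\nabla f_i(z_i^t)-\nabla f_i(\hat z^t)$. Let $\Xi^t$ be the noise. Since $Q_kJ=0$,
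$$E^t=-\eta\sum_{k=1}^tQ_k(B+C+\Xi)^{t-k}.$$
The assumptions give
$$\|B^t\|_F\le\sqrt n\,\zeta,\qquad\|B^t-B^{t-1}\|_F\le\frac{\sqrt nL}{M_0}\|u^{t-1}\|,\qquad\|C\|_T\le L(\|E\|_T+\|u\|_T).$$
Summation by parts yields
$$\sum_{k=1}^tQ_kB^{t-k}=R_0B^t-R_tB^0-\sum_{k=0}^{t-1}R_k(B^{t-k}-B^{t-k-1}).$$
The noise convolution has norm at most $\sigma\sqrt{\Gamma_0}$, because noise terms from distinct agents or times are uncorrelated. With $\mathcal N=\sigma\sqrt{\Gamma_0}+\zeta\|R_0\|+\zeta\sqrt{S/T}$, we obtain
$$\|E\|_T\le\eta\mathcal N+\eta LM_0\big(\|E\|_T+2\|u\|_T\big).$$
Hence $\|E\|_T\le\frac87\eta\mathcal N+\frac27\|u\|_T$. By (7),
$$L^2\|E\|_T^2\le4\eta^2L^2\mathcal N^2+\tfrac12\|\bar d\|_T^2+\eta L\sigma^2/n.$$
Substituting into (6) proves the lemma. ∎

### A.3 Proof of Theorem 2

Use the scheme of Lemma 4 with the following matrices.

- For $1\le k<D$, let $J+Q_k$ average uniformly over balls of radius $k$.
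- For $D\le k<2D$, let $Q_k=-\frac1D\sum_{l=1}^{D-1}Q_l$.
- For $k\ge2D$, let $Q_k=0$.

The agents implement this by forwarding all gradients, since a gradient of age $k$ is needed only within distance $k$.

Balls of equal radius have equal size, so the averaging matrices are symmetric and doubly stochastic. Thus $\|Q_k\|\le1$ for all $k$, and $\|Q_k\|_F^2=n/V(k)-1$ for $k<D$. By Cauchy–Schwarz, the terms with $D\le k<2D$ contribute at most $\tau$ to $\sum_k\|Q_k\|_F^2$.

Moreover, $R_0=0$, $\|R_k\|\le2D$, and $R_k=0$ for $k\ge2D$. Apply Lemma 4 with $M_0=2D$, $\Gamma_0=2\tau/n$ and $S=8D^3$. ∎

### A.4 The Impulse Response of GUT

For $0\le\gamma\le1/2$, put $m=\mu(1-2\gamma)$ and $\delta=1-m$, and define
$$p(w)=(w-1)(w-m)+\gamma w,\qquad H(w)=\frac{w-\mu}{p(w)}=\sum_{k\ge1}q_k(\gamma)w^{-k}.$$
Each $q_k$ is a polynomial in $\gamma$, and $q_k(0)=1$. Diagonalizing (2) gives
$$Z^t=-\eta\sum_{k=1}^tP_kG^{t-k},\qquad P_k=W\,q_k(I-W).\tag{8}$$

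**Lemma 5.** *Let $0<\gamma\le1/2$, $\Lambda=\Lambda(\gamma)$ and $r_k=\sum_{l>k}q_l$. Then:*

*(i) $|q_k|\le4$ for all $k$.*

*(ii) The gains of $(q_k)$ and $(r_k)$ are $O(\Lambda)$ and $O(\Lambda^2)$, respectively.*

*(iii) $\sum_kq_k^2\lesssim\Lambda$, $\ r_0=\theta/\gamma$, and $\sum_kr_k^2\lesssim\frac{\theta^2}{\gamma^3}+\frac1{\gamma(\theta+\gamma)}$.*

*(iv) $\sum_{k\le K}q_k^2\gtrsim\min\{K,\Lambda\}$ for every integer $K\ge1$.*

*Proof.* We have $\max\{\theta,2\gamma\}\le\delta\le\theta+2\gamma$. The AM–GM inequality gives $\Lambda+1\ge2\gamma^{-1/2}$, so $\Lambda\ge\gamma^{-1/2}$. Since $0\le m<1$, $p(1)=\gamma>0$ and $p(-1)\in[3/2,4]$, both roots of $p$ lie in the open unit disk.

(i) For $k\ge2$, put $v_k=q_k-q_{k-1}$, so that $v_{k+1}=mv_k-\gamma q_k$. The energy $e_k=\frac{1+m}2v_k^2+\gamma q_kq_{k-1}$ satisfies
$$e_{k+1}-e_k=-\tfrac\delta2(v_{k+1}+v_k)^2\le0.$$
From $q_1=1$ and $v_2=-\gamma(1+2\mu)$, we get $e_2\le6\gamma$. Also $e_k\ge\frac38v_k^2+\frac\gamma4(q_k+q_{k-1})^2$. Hence $|v_k|\le3$ and $|q_k+q_{k-1}|\le5$, which gives (i).

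(ii) For $|w|=1$, let $s=|w-1|$. Then
$$p(w)/w=\gamma-(1+m)s^2/2+i\delta\operatorname{Im}w.$$
If $s^2\le3$, then $|\operatorname{Im}w|\ge s/2$. Otherwise the real part is at most $-1$. In both cases $|p|\ge\delta s/2$. In addition, $|p|\ge\gamma/2$ when $s^2\le\gamma/2$. Therefore
$$\Big|\frac{w-1}p\Big|\le\frac2\delta,\qquad\Big|\frac1p\Big|\lesssim\frac1\gamma+\frac1{\delta\sqrt\gamma}.$$
Writing $H=(w-1)/p+\theta/p$ gives $|H|\lesssim1/\delta+\theta/\gamma+\gamma^{-1/2}\lesssim\Lambda$.

Next, $r_0=H(1)=\theta/\gamma$, and
$$\sum_{k\ge0}r_kw^{-k-1}=\frac{H(1)-H(w)}{w-1}=\frac\theta\gamma\cdot\frac{w-1}p+\Big(\frac{\theta(\delta+\gamma)}\gamma-1\Big)\frac1p.\tag{9}$$
Its modulus is at most a constant times
$$\frac\theta{\gamma\delta}+\frac1\gamma+\frac1{\delta\sqrt\gamma}+\frac{\theta\delta}{\gamma^2}+\frac\theta{\gamma^{3/2}},$$
and each of these terms is $O(\Lambda^2)$.

(iii) Let $\tilde p=w^2-aw+b$ be a real polynomial with both roots in the open unit disk. The Yule–Walker equations show that the coefficients of $1/\tilde p$ have squared sum $c_0=(1+b)/((1-b)\tilde p(1)\tilde p(-1))$ and lag-one autocorrelation $ac_0/(1+b)$. Hence the coefficients of $(w-\nu)/\tilde p$ have squared sum
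$$\frac{(1+b)(1-\nu)^2+2\nu\,\tilde p(1)}{(1-b)\,\tilde p(1)\,\tilde p(-1)}.\tag{10}$$
Take $\tilde p=p$. With $\nu=\mu$, this gives $\sum_kq_k^2\lesssim(\theta^2+\gamma)/(\delta\gamma)\lesssim\Lambda$. With $\nu=1$ and $\nu=0$, it gives $O(1/\delta)$ and $O(1/(\gamma\delta))$. By (9),
$$\sum_kr_k^2\lesssim\frac{\theta^2}{\gamma^2\delta}+\frac1{\gamma\delta}+\frac{\theta^2\delta}{\gamma^3}.$$
Since $\gamma\le\delta\le1$ and $\delta\asymp\theta+\gamma$, (iii) follows.

(iv) Let $0<\epsilon\le1/2$ and $\beta=1-\epsilon$. Apply (10) to $H(w/\beta)/\beta$. Here $\nu=\mu\beta$, $b=m\beta^2$, and
$$\tilde p(1)=\epsilon(1-m\beta)+\gamma\beta\le\epsilon(\theta+\epsilon)+2\gamma.$$
We obtain
$$\Sigma:=\sum_k\beta^{2(k-1)}q_k^2\gtrsim\frac1{\theta+\gamma+\epsilon}\Big[\frac{(\theta+\epsilon)^2}{\epsilon(\theta+\epsilon)+\gamma}+\mu\Big].$$
The bracket is bounded below by a constant, because either $\mu\ge1/2$ or $\theta\ge1/2$. Thus $\Sigma\gtrsim\min\{1/\epsilon,1/(\theta+\gamma)\}$.

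If $\theta\ge\gamma$, the first term in the bracket also gives $\Sigma\gtrsim\min\{1/\epsilon,\theta/\gamma\}$. If $\theta<\gamma$, then $\Lambda\le2/(\theta+\gamma)$. In either case, $\Sigma\ge c_1\min\{1/\epsilon,\Lambda\}$ for an absolute $c_1>0$.

By (i), the terms with $k>K$ contribute at most $16e^{-2\epsilon K}/\epsilon$ to $\Sigma$. Fix an absolute $c_2\ge1$ with $16e^{-2c_2}\le c_1/2$. For $2c_2\le K\le\Lambda$, choosing $\epsilon=c_2/K$ gives $\sum_{k\le K}q_k^2\ge c_1K/(2c_2)$. For $K<2c_2$, use $q_1=1$. For $K>\Lambda$, use the bound for $\lfloor\Lambda\rfloor$. ∎

### A.5 Proof of Theorem 3

By (8), GUT has the form in Lemma 4 with $Q_k=P_k-J$. On $\mathbf 1^\perp$, the eigenvalues of $Q_k$ are $\lambda_jq_k(\gamma_j)$. The upper bounds in Lemma 5 are nonincreasing in $\gamma$, so we may take
$$M_0\asymp M,\qquad\Gamma_0\lesssim\Gamma,\qquad\|R_0\|\le\frac\theta\rho,\qquad S\lesssim\frac{\theta^2}{\rho^3}+\frac1{\rho(\theta+\rho)}.$$
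Since $T\ge1/\rho$, the term $\theta^2/(\rho^3T)$ is at most $\theta^2/\rho^2$. Lemma 4 gives the theorem. ∎

### A.6 Proof of Theorem 4

Lemma 1 supplies the term $\Delta/(\eta T)$. We bound the other two terms separately, with $T\ge8K$.

**Noise.** Use the noisy instance and condition on distinct indices. For $K\le t\le N$, let
$$Y=\sum_{k=1}^KP_k\Xi^{t-k},\qquad\omega=\frac1n\sum_{k=1}^K\|P_k\|_F^2.$$
The gradients older than $K$ steps are independent of the signs in $Y$. Thus (8) gives, with $\nabla\varphi$ applied to each row,
$$\mathbb E'\Big\langle Z^t+\eta\sum_{l=1}^KP_l\nabla\varphi(Z^{t-l}),\ Y\Big\rangle=-\eta\,\mathbb E'\|Y\|_F^2=-n\eta\sigma^2\omega.$$
Polynomials in $W$ have constant diagonal, so every row of $Y$ has squared norm $\sigma^2\omega$. Likewise, every row of $P_lY$ has squared norm
$$\frac{\sigma^2}n\sum_{k\le K}\operatorname{tr}(P_l^2P_k^2)\le16\sigma^2\omega,$$
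by Lemma 5(i). Move the symmetric matrix $P_l$ across the inner product and apply Cauchy–Schwarz to each row. This gives (5).

Lemma 5(iv), $q_k(0)=1$ and $\lambda_j\ge1/2$ imply $\omega\gtrsim\frac1n\sum_j\min\{K,\Lambda(\gamma_j)\}$. Lemma 3 now gives the noise term.

**Heterogeneity.** Assume $\zeta>0$. Let $\Pi$ be the orthogonal projector onto the $\lambda_2$-eigenspace of $W$. It is a polynomial in $W$, so its diagonal is constant. The rows $a_i$ of $\mathsf A=\zeta\Pi/\sqrt{\Pi_{11}}$ therefore have norm $\zeta$ and sum to zero.

Take $f_i=\varphi+\langle a_i,\cdot\rangle$ on $\mathbb R^n$, without noise. Set
$$\psi_t=\frac{\langle X^t,\mathsf A\rangle}{n\zeta},\qquad\chi_t=\frac{\langle G^t,\mathsf A\rangle}{n\zeta}.$$
Since $W\mathsf A=\lambda_2\mathsf A$ and $\lambda_2\ge1/2$, we have $|\psi_t|\le2\ell_t$. By (4), $|\chi_t-\zeta|\le h\ell_t$ for $t\ge0$.

Project (2) onto $\mathsf A$ and sum over $t<s$. With $m=\mu(1-2\rho)$,
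$$\psi_s-m\psi_{s-1}+\rho\sum_{t<s}\psi_t=-\eta\Big(\chi_{s-1}+\theta\sum_{t<s-1}\chi_t\Big).$$
Using $\eta h\le1$, we deduce
$$\eta\theta\zeta s\le2\ell_s+3\ell_{s-1}+(2\rho+\eta h\theta)\sum_{t<s}\ell_t.$$
Summing over $1\le s\le N$ gives
$$\tfrac12\eta\theta\zeta N^2\le\big(5+(2\rho+\eta h\theta)N\big)\sum_{t\le N}\ell_t.$$
Since $N\ge T/3\ge1/(3\rho)$, it follows that
$$\frac1T\sum_{t\le N}\ell_t\gtrsim\frac{\eta\theta\zeta}{\rho+\eta h\theta}.$$
Lemma 2 gives the heterogeneity term. The largest of the three bounds proves Theorem 4. ∎

### A.7 Proofs of Corollaries 1 and 2

Set $L=\Delta=\sigma=\zeta=1$.

**Upper bounds.** Take $\eta=\sqrt{n/T}$, so that $1/(\eta T)=\eta/n=1/\sqrt{nT}$.

On a vertex-transitive graph, $V(k)\le n/2$ for $k<D/2$, because two balls of radius $k$ can be chosen disjoint. Hence $D\le2(1+\tau)$. If $T$ exceeds a large multiple of $n(1+\tau)^2$, then $\eta D\le1/16$ and $\eta\tau\le1$. The last two terms in Theorem 2 are $\eta^2\tau/n$ and $\eta^4D^3/n$, and both are at most $\eta/n$.

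For GUT, note that $n\Phi\ge M\ge\rho^{-1/2}$ and $1/(\rho(\theta+\rho))\le M^3$. If $T$ exceeds a large multiple of $n^3\Phi^2$, then Theorem 3 applies. Its last three terms total at most $\eta^2\Phi+\eta^4M^3/n\lesssim\eta/n$.

**Lower bounds.** From here on, constants may depend on $A$. Suppose that $\mathcal E_T\le A/\sqrt{nT}$ and $T\ge C_An$, where $C_A$ is large. Then $\mathcal E_T$ is below any prescribed constant multiple of $1/n$. This rules out the cap $L\Delta$ in Theorems 1 and 4. It also rules out $\eta>1$, for which Theorem 1 gives $\mathcal E_T\gtrsim1/V(1)\ge1/n$.

The term $1/(\eta T)$ now yields
$$\eta\gtrsim\sqrt{n/T},\qquad\text{and hence}\qquad\mathcal E_T\lesssim\eta/n.\tag{11}$$
Since $\eta K\ge1$, Theorem 1 gives
$$\frac1K\sum_{k\le K}\frac n{V(k)}\le\eta\sum_{k\le K}\frac n{V(k)}\lesssim1.\tag{12}$$
The term $k=1$ shows that $\eta\lesssim V(1)/n$. By (11), $T\gtrsim n^3/V(1)^2$.

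Inequality (12) also implies $n/V(K)\lesssim1$. On a vertex-transitive graph, balls of radius $K$ spaced $2K+1$ apart along a diameter are disjoint and have size $V(K)$. Hence $D\lesssim K$, and
$$1+\tau\le1+\sum_{k\le K}\frac n{V(k)}+\frac{Dn}{V(K)}\lesssim K\le\frac2\eta\lesssim\sqrt{T/n}.$$
Applying these conclusions at $T=\lceil C_AT^\star_{\rm tr}\rceil$ proves Corollary 1.

For GUT, suppose also that $T\ge1/\rho$. Theorem 4, the smallness of $\mathcal E_T$ and (11) give
$$\sum_{j=1}^n\min\{1,\eta\Lambda(\gamma_j)\}\le C,\qquad\frac{\eta\theta^2}{\rho^2}\lesssim\frac1n,\tag{13}$$
for a constant $C\ge1$.

Let $j_0=\lfloor C\rfloor+1$, which is at most $n$ for large $n$. Since $\Lambda$ is decreasing, (13) forces $\eta\Lambda(\gamma_{j_0})<1$. By hypothesis $\gamma_{j_0}=O(\rho)$, and $\Lambda(c\gamma)\ge\Lambda(\gamma)/c$ for $c\ge1$. Therefore $\eta M\lesssim1$.

For $j\ge2$, each minimum in (13) is then comparable to $\eta\Lambda(\gamma_j)$. So $\eta n\Phi\lesssim1$, and (11) gives $T\gtrsim n^3\Phi^2$.

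Apply this at $T=\lceil\max\{C_AT_{\rm tr},1/\rho\}\rceil$. Because $n^3\Phi^2\ge n/\rho$, for large $n$ we conclude that $T_{\rm tr}\gtrsim n^3\Phi^2$. This proves Corollary 2. ∎
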